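# Convergence and divergence of iterative exclusive extraction in sparse reduced rank regression

Claude

*Autonomous unpublished manuscript*

**Summary.** The iterative exclusive extraction algorithm fits a sparse singular value decomposition by repeatedly refitting all its unit rank layers in parallel. We ask when it converges. The dimensions are fixed and the sample size grows; the adaptive penalties obey stated rate conditions and do not change between sweeps; the unit rank problems are solved exactly; and the supports identify the layers to first order. For rank $r\ge3$ and at least $r+3$ predictors, convergence is guaranteed for all such coefficient matrices if and only if the limiting Gram matrix is a multiple of the identity. For given singular vectors, it is guaranteed for all designs if and only if no response belongs to three layers. In the counterexamples, with probability tending to 1, the fit eventually moves by at least a fixed amount at every sweep. A step size restores convergence, and we find its largest safe value in terms of the condition number of the design and the overlap of the layers. This value stays bounded away from 0 however many layers overlap.

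*Keywords*: Adaptive lasso; Jacobi iteration; Parallel deflation; Reduced rank regression; Sparse singular value decomposition

## 1. Introduction

Sparse versions of reduced rank regression (Izenman, 1975; Reinsel and Velu, 1998) link many responses to many predictors through a few pathways, each involving few variables. With an $n\times q$ response matrix $Y$ and an $n\times p$ design $X$, the model is

$$Y=XC^*+E,\qquad C^*=\sum_{k=1}^r C_k^*,\qquad C_k^*=d_ku_kv_k^{\mathrm T}.\tag{1.1}$$

Here $U=(u_1,\dots,u_r)$ and $V=(v_1,\dots,v_r)$ have orthonormal columns and $d_1>\dots>d_r>0$, so the $C_k^*$ are the layers of the singular value decomposition (SVD). Write $\mathcal A_k$ and $\mathcal B_k$ for the supports of $u_k$ and $v_k$.

Chen *et al.* (2012) estimated the layers by minimizing

$$\frac12\Big\|Y-X\sum_kC_k\Big\|_{\mathrm F}^2+\sum_k\mathrm{Pe}_k(C_k),\qquad \mathrm{Pe}_k(C)=\lambda_k\sum_{i,j}\frac{|c_{ij}|}{|\tilde c_{ijk}|^{\gamma}},\tag{1.2}$$

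over matrices $C_k$ of rank at most 1. The adaptive weights (Zou, 2006) come from the SVD layers $\tilde C_k=(\tilde c_{ijk})$ of the rank $r$ least squares estimator $\tilde C$. Their *iterative exclusive extraction algorithm* (IEEA) refits each layer to the data minus the current fits of the other layers. All $r$ refits use the same iterate and can run in parallel.

They viewed this as block co-ordinate descent and observed rapid convergence. However, simultaneous updates need not decrease criterion (1.2), because several layers may each remove the same part of the residual. One might hope that the orthogonality of the SVD prevents this. *For which designs and sparsity patterns does it do so?*

The answer involves two numbers. The *overlap* $m$ is the largest number of sets $\mathcal B_k$ that contain a single response. The number $\kappa$ is the condition number of $U^{\mathrm T}\Gamma U$, where $\Gamma=\lim X^{\mathrm T}X/n$; it is at most the condition number of $\Gamma$. For identifiable layers and $m\ge2$, we show that to first order a sweep overcorrects the residual by a factor strictly less than

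$$\Lambda^*(\kappa,m)=2+\frac{(m-2)(\kappa-1)}{\kappa+m-2},\tag{1.3}$$

and that this constant is the best possible. Factors below 2 are stable and factors above 2 are not. In the large sample setting of Section 5, the IEEA therefore converges when $m\le2$ or $\kappa=1$, and it can fail as soon as $m\ge3$ and $\kappa>1$. The largest step size that is always safe is $2/\Lambda^*$, which is at least $2/(1+\kappa)$.

The closest statistical work is by Chen *et al.* (2020), who obtained high dimensional error bounds for a single parallel sweep, using the design-orthogonal decomposition of Mishra *et al.* (2017). Those bounds do not concern the iteration. In the parallel deflation of Liao *et al.* (2025), each component depends only on earlier ones, so the feedback studied here is absent.

Several of our tools come from numerical analysis. The spectral criterion for a linear parallel iteration is classical (Xu, 1992). Oseledets *et al.* (2018) linearized alternating low rank methods in a similar way, and Bradley *et al.* (2011) showed that correlation limits parallel co-ordinate updates for the lasso. General theory allows a step of order $1/r$ for non-convex problems such as (1.2) (Attouch *et al.*, 2013), and of order $1/m$ for partially separable convex problems (Richtárik and Takáč, 2016). Both vanish as the overlap grows. Our contributions are the sharp constant (1.3), which removes this decay, and a proof that the instability is triggered by the least squares start and is permanent in the non-linear algorithm.

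Section 2 adds a step size to the algorithm and gives a certificate of non-convergence. Section 3 derives formula (1.3), and Section 4 contains examples. The large sample theorems are stated and proved in Section 5, and their limitations are discussed in Section 6.

## 2. Iterative exclusive extraction

### 2.1. The algorithm with a step size

Fix $\eta\in(0,1]$ and write $C^{(t)}=\sum_kC_k^{(t)}$.

(a) Start from $C_k^{(0)}=\tilde C_k$, $k=1,\dots,r$.

(b) For every $k$, form $Y_k^{(t)}=XC_k^{(t)}+\eta(Y-XC^{(t)})$ and compute

$$C_k^{(t+1)}\in\operatorname*{arg\,min}_{\operatorname{rank}(C)\le1}\Big\{\tfrac12\|Y_k^{(t)}-XC\|_{\mathrm F}^2+\eta\,\mathrm{Pe}_k(C)\Big\}.\tag{2.1}$$

(c) Repeat step (b) for $t=0,1,\dots$.

We call step (b) a *sweep*. The IEEA is the case $\eta=1$. Other values use the same unit rank solver and are equally parallel.

Throughout, the weights and the $\lambda_k$ are held fixed, so that all sweeps address the same criterion. Any global minimizer may be chosen in problem (2.1). An infinite weight forces the corresponding entry to be 0.

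### 2.2. A certificate of non-convergence

Although criterion (1.2) need not decrease, a function of two consecutive iterates does. This device is borrowed from the study of synchronously updated symmetric networks (Goles and Olivos, 1980; Marcus and Westervelt, 1989).

Let $\hat Y$ be the projection of $Y$ on the column space of $X$. For two collections of layers with sums $C$ and $C'$, define

$$H=\operatorname{tr}\{(\hat Y-XC)^{\mathrm T}(\hat Y-XC')\}+\frac1{2\eta}\sum_k\|X(C_k-C_k')\|_{\mathrm F}^2+\sum_k\{\mathrm{Pe}_k(C_k)+\mathrm{Pe}_k(C_k')\}.$$

Let $H_t$ be its value at iterates $t$ and $t+1$.

**Lemma 1.** For any data, $H_t$ is non-increasing, and

$$\|X(C^{(t+1)}-C^{(t)})\|_{\mathrm F}^2\ge-4H_T\qquad\text{for all }t\ge T.$$

In particular, the algorithm does not converge if some $H_T$ is negative.

*Proof.* Fix the first collection at iterate $t$. Up to an additive constant, $\eta H$ is then the sum over $k$ of the objectives in (2.1), so iterate $t+1$ minimizes $H$ over the second collection. Comparing with iterate $t-1$ and using the symmetry of $H$ gives $H_t\le H_{t-1}$. The displayed inequality follows from $\operatorname{tr}(R^{\mathrm T}R')\ge-\|R-R'\|_{\mathrm F}^2/4$, since the other terms of $H$ are non-negative. ∎

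## 3. Interference between the layers

### 3.1. An upper bound

Let $\Gamma$ be positive definite. Give $p\times q$ matrices the inner product $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}\Gamma B)$, with norm $\|\cdot\|$. The first-order changes of layer $k$ that preserve its rank and support form the space

$$T_k=\{av_k^{\mathrm T}+u_kb^{\mathrm T}:\ \operatorname{supp}(a)\subseteq\mathcal A_k,\ \operatorname{supp}(b)\subseteq\mathcal B_k\}.$$

Let $P_k$ be the orthogonal projection on $T_k$. On $\mathcal T=T_1\times\dots\times T_r$, with $\|\theta\|^2=\sum_k\|\theta_k\|^2$, define

$$\mathcal S\theta=\sum_k\theta_k,\qquad \mathcal K=\mathcal S^*\mathcal S,\qquad \Lambda=\max_{\theta\ne0}\frac{\|\mathcal S\theta\|^2}{\|\theta\|^2}.\tag{3.1}$$

The adjoint is $\mathcal S^*z=(P_1z,\dots,P_rz)$. Thus $\Lambda$ is the largest eigenvalue of both $\mathcal K$ and $\mathcal S\mathcal S^*=\sum_kP_k$. None of these objects depends on the singular values.

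We call $(U,V)$ *identifiable* if $\mathcal S$ is injective, i.e. no non-zero first-order change of the layers within their supports leaves their sum unchanged. A sufficient condition is that every layer has a *private predictor*, meaning one that belongs to no other layer.

To see this, suppose that $\sum_k(a_kv_k^{\mathrm T}+u_kb_k^{\mathrm T})=0$. Then $(a_1,\dots,a_r)=UM$ and $(b_1,\dots,b_r)=-VM^{\mathrm T}$ for some $M$. The private predictors force $M$ to be diagonal, so every summand vanishes.

**Lemma 2.** If $m=1$ then $\Lambda=1$. If $m\ge2$ and $(U,V)$ is identifiable, then

$$\Lambda<\Lambda^*(\kappa,m)\le\min(m,1+\kappa).$$

*Proof.* For $m=1$ the spaces $T_k$ occupy disjoint columns and are orthogonal. Let $m\ge2$ and put

$$g_h=\frac{h\kappa}{\kappa+h-1}=\frac1{1-(1-1/\kappa)(1-1/h)}.$$

Then $\Lambda^*=1+g_{m-1}$, and $g_h$ is non-decreasing in $h$ and $\kappa$ and is at most $\min(h,\kappa)$. Since $g_m/m<g_{m-1}/(m-1)\le1$, we also have $g_m<1+g_{m-1}$.

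Rescale $\Gamma$ so that $U^{\mathrm T}\Gamma U=I+N$ with $0\preceq N\preceq(\kappa-1)I$. Write $\theta_k=a_kv_k^{\mathrm T}+u_kb_k^{\mathrm T}$ with $b_k^{\mathrm T}v_k=0$; this is achieved by moving a multiple of $u_kv_k^{\mathrm T}$ between the two terms. Set

$$B=(b_1,\dots,b_r),\qquad B_1=VV^{\mathrm T}B,\qquad B_2=B-B_1,$$

$$F_0=\sum_ka_kv_k^{\mathrm T},\qquad F_1=UB_1^{\mathrm T},\qquad F_2=UB_2^{\mathrm T}.$$

Because the $v_k$ are orthonormal,

$$\|\mathcal S\theta\|^2=\|F_0+F_1\|^2+\|F_2\|^2,\qquad \|\theta\|^2=\|F_0\|^2+\sum_k(1+N_{kk})\|b_k\|_2^2.\tag{3.2}$$

The key observation is that, within the span of $V$, the effective overlap of the $b_k$ is only $m-1$. Let $\Pi_k$ be the co-ordinate projection on $\mathcal B_k$ minus $v_kv_k^{\mathrm T}$. This is an orthogonal projection that fixes $b_k$, and

$$\sum_k\Pi_k\preceq L:=mI-VV^{\mathrm T}.$$

For $c\in\mathbb R^r$ and $y=L^{-1}Bc$, the Cauchy–Schwarz inequality gives

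$$y^{\mathrm T}Ly=\sum_kc_kb_k^{\mathrm T}\Pi_ky\le\Big(\sum_kc_k^2\|b_k\|_2^2\Big)^{1/2}(y^{\mathrm T}Ly)^{1/2}.$$

Since $y^{\mathrm T}Ly=c^{\mathrm T}B^{\mathrm T}L^{-1}Bc$, it follows that

$$\frac{B_1^{\mathrm T}B_1}{m-1}+\frac{B_2^{\mathrm T}B_2}{m}=B^{\mathrm T}L^{-1}B\preceq\operatorname{diag}(\|b_1\|_2^2,\dots,\|b_r\|_2^2).\tag{3.3}$$

Put $\beta_i=\|B_i\|_{\mathrm F}^2$ and $\nu_i=\operatorname{tr}(B_iNB_i^{\mathrm T})$. As $0\le\nu_i\le(\kappa-1)\beta_i$, for each $h\ge1$ we have

$$\|F_i\|^2=\beta_i+\nu_i\le g_h(\beta_i+\nu_i/h).$$

Take the trace of inequality (3.3) against $N$ and substitute in (3.2). With $g=g_{m-1}$, the result is

$$\|\theta\|^2\ge\|F_0\|^2+\Big(\beta_1+\frac{\nu_1}{m-1}\Big)+\Big(\beta_2+\frac{\nu_2}{m}\Big)\ge\|F_0\|^2+\frac{\|F_1\|^2}{g}+\frac{\|F_2\|^2}{g_m}.$$

Consequently

$$(1+g)\|\theta\|^2-\|\mathcal S\theta\|^2\ge\frac{\|gF_0-F_1\|^2}{g}+\Big(\frac{1+g}{g_m}-1\Big)\|F_2\|^2\ge0.$$

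If the left-hand side is 0, then $F_2=0$ and $gF_0=F_1$, so $\sum_k(ga_kv_k^{\mathrm T}-u_kb_k^{\mathrm T})=0$. By identifiability each summand vanishes. Since $b_k^{\mathrm T}v_k=0$, this gives $a_k=0$ and $b_k=0$ for every $k$. The inequality is therefore strict for $\theta\ne0$. ∎

The proof used only that $U$ has full column rank. Its columns may therefore be rescaled before $\kappa$ is computed. In particular, identifiable layers have $\Lambda<2$ whenever $U^{\mathrm T}\Gamma U$ is diagonal.

### 3.2. Lower bounds

**Lemma 3.**

(a) If one response belongs to all layers in a set $\mathcal I$, then

$$\Lambda\ge\frac{y^{\mathrm T}\Gamma y}{\sum_{k\in\mathcal I}u_k^{\mathrm T}\Gamma u_k},\qquad y=\sum_{k\in\mathcal I}u_k.\tag{3.4}$$

(b) Let $r\ge m\ge2$, $p\ge r+m$, $q\ge r$ and $\kappa_0\ge1$. There is a $\Gamma$ with condition number $\kappa_0$ for which models with overlap $m$ and private predictors have $\Lambda$ arbitrarily close to $\Lambda^*(\kappa_0,m)$.

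(c) Let $r\ge3$, $p\ge r+3$ and $q\ge r$. If $\Gamma$ is not a multiple of the identity, then $\Lambda>2$ for some model with private predictors and at most four non-zero entries in each singular vector.

*Proof.* Let $e_j$ denote a co-ordinate vector. For part (a), let $j$ be the shared response, and take $\theta_k=u_ke_j^{\mathrm T}$ for $k\in\mathcal I$ and $\theta_k=0$ otherwise.

Parts (b) and (c) use one construction. Let $o_1,\dots,o_m$ be an orthonormal basis of the first $m$ predictor co-ordinates, with no zero entry in those co-ordinates. Such bases are dense among all orthonormal bases of that space. Choose $v_1,\dots,v_m$ in the same way in the first $m$ response co-ordinates. For $0<\epsilon<1$, set

$$u_k=(1-\epsilon^2)^{1/2}o_k+\epsilon e_{m+k}\quad(k\le m),\qquad u_k=e_{m+k},\quad v_k=e_k\quad(k>m).$$

The overlap is $m$, and predictor $m+k$ is private to layer $k$. Put

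$$y=\sum_{k<m}o_k,\qquad g=\frac{y^{\mathrm T}\Gamma y}{\sum_{k<m}o_k^{\mathrm T}\Gamma o_k}.$$

Take $\theta_k=u_kv_m^{\mathrm T}$ for $k<m$, $\theta_m=g^{-1}yv_m^{\mathrm T}$ and $\theta_k=0$ for $k>m$. Then $\theta\in\mathcal T$ and, as $\epsilon\to0$,

$$\frac{\|\mathcal S\theta\|^2}{\|\theta\|^2}\to\frac{(1+g^{-1})^2}{g^{-1}+g^{-2}}=1+g.$$

For part (b), the choice $\Gamma=I+(\kappa_0-1)yy^{\mathrm T}/(m-1)$ gives $1+g=\Lambda^*(\kappa_0,m)$.

For part (c), take $m=3$ and relabel the predictors so that the leading $3\times3$ block of $\Gamma$ is not a multiple of the identity. The basis can then be chosen with $o_1^{\mathrm T}\Gamma o_2>0$, which gives $g>1$. ∎

## 4. Examples

### 4.1. The original experiments

In the rank 3 simulations of Chen *et al.* (2012), the predictor supports are disjoint. The response supports are $\{1,\dots,10\}$, $\{13,\dots,22\}$ and $\{7,\dots,16\}$, so $m=2$. Both their analyses of the lung cancer data have $X^{\mathrm T}X=I$, so $\kappa=1$. Every higher rank experiment in that paper thus falls in one of the two cases in which $\Lambda^*=2$.

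### 4.2. An unstable model with the same design

Keep their design $\Gamma_{ij}=0.5^{|i-j|}$, their rank 3, and three disjoint groups of five predictors. Interleave the groups, so that

$$u_k=5^{-1/2}(e_k+e_{k+3}+e_{k+6}+e_{k+9}+e_{k+12}),\qquad k=1,2,3.$$

Let $V$ be any matrix with orthonormal columns for which some response belongs to all three layers. Inequality (3.4) gives

$$\Lambda\ge\frac{\sum_{i,j\le15}2^{-|i-j|}}{3\sum_{i,j\le5}8^{-|i-j|}}>\frac{41}{3\times6.11}>2.23.$$

By theorem 2 below, the IEEA fails in this model for almost every choice of singular values.

### 4.3. Safe step sizes

Table 1 compares the step $2/\Lambda^*$ with the step $2/m$ that results from counting overlaps alone. The design of Section 4.2 has condition number below 9 in every dimension, so $\eta=0.2$ is safe for it at every rank.

**Table 1.** Largest safe step size $2/\Lambda^*(\kappa,m)$

| $m$ | $\kappa=1$ | $\kappa=2$ | $\kappa=9$ | $2/m$ |
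|---|---|---|---|---|
| 2 | 1 | 1 | 1 | 1 |
| 3 | 1 | 0.857 | 0.714 | 0.667 |
| 10 | 1 | 0.714 | 0.347 | 0.200 |
| 100 | 1 | 0.671 | 0.214 | 0.020 |

## 5. Theoretical properties

We let $n\to\infty$ with $C^*$ fixed and its rank known. The $\lambda_k$ are deterministic functions of $n$. The first three conditions are essentially those of Chen *et al.* (2012).

*Condition 1.* $\Gamma_n=X^{\mathrm T}X/n$ converges almost surely to a positive definite matrix $\Gamma$.

*Condition 2.* The rows of $E$ are independent and identically distributed, independently of $X$, with mean 0 and positive definite covariance $\Sigma$.

*Condition 3.* For a fixed $\gamma>0$ and all $k$, $\lambda_kn^{-1/2}\to0$ and $\lambda_kn^{(\gamma-1)/2}\to\infty$.

*Condition 4.* For all $k$, $\lambda_kn^{\gamma/2-1}\to\infty$.

Condition 4 is used only to prove divergence. For the customary $\gamma=2$, conditions 3 and 4 together say that $\lambda_k\to\infty$ and $\lambda_k=o(\sqrt n)$.

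Let $G$ be a Gaussian matrix with $\operatorname{vec}(G)\sim N(0,\Sigma\otimes\Gamma^{-1})$, and let $J=I-\eta\mathcal K$.

Let $\Psi$ be the correlation matrix corresponding to $U^{\mathrm T}\Gamma U$, and let $\Psi_{-l}$ omit its $l$th row and column. Call $\Gamma$ *exceptional* if $\Psi$ and $I+\Psi_{-l}$ share an eigenvalue for some $l$. For given $U$, the exceptional matrices have Lebesgue measure 0. Indeed, the resultant of the two characteristic polynomials is analytic in $\Gamma$ and is non-zero at $\Gamma=I$.

**Theorem 1 (convergence).** Suppose that conditions 1–3 hold, $(U,V)$ is identifiable and $\eta\Lambda<2$. Fix $\varrho\in(\|J\|,1)$. With probability tending to 1, every layer has the correct support from the first sweep onwards, and the layers converge at geometric rate $\varrho$ to a local minimizer $(\hat C_1,\dots,\hat C_r)$ of criterion (1.2). Moreover,

$$\sqrt n\,(\hat C_k-C_k^*)_{k\le r}\to_{\mathrm d}\mathcal K^{-1}\mathcal S^*G.$$

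The same holds for a random step in $(0,1]$ that converges in probability to $\eta$.

This is the limit law of least squares with the supports known and orthogonality not imposed.

**Theorem 2 (divergence).** Suppose that conditions 1–4 hold, $(U,V)$ is identifiable and $\eta\Lambda>2$. Suppose also that every layer has a private predictor, or that $\Gamma$ is not exceptional. Then, for all $(d_1,\dots,d_r)$ outside one hyperplane, there are constants $c,K>0$ such that

$$P\big(\|C^{(t+1)}-C^{(t)}\|_{\mathrm F}\ge c\ \text{ for every }t\ge K\log n\big)\to1.$$

On this event, at least one of any two consecutive late iterates is at distance $c/2$ or more from $C^*$. Running the algorithm thus destroys the consistency of its starting value. The fault does not lie with the criterion, whose consistent local minimizer is reached with a smaller step.

Call a step $\eta$ *safe* for $(\Gamma,U,V)$ if, under conditions 1–4, the algorithm converges with probability tending to 1 for every choice of distinct singular values.

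**Theorem 3 (sharp step size).** Let $r\ge m_0\ge2$, $p\ge r+m_0$, $q\ge r$ and $\kappa_0\ge1$. Consider all identifiable $(U,V)$ with overlap at most $m_0$ and all $\Gamma$ with condition number at most $\kappa_0$. A step $\eta\in(0,1]$ is safe for all of them if and only if

$$\eta\le2/\Lambda^*(\kappa_0,m_0).$$

**Theorem 4 (the original algorithm).**

(a) Let $r\ge3$, $p\ge r+3$ and $q\ge r$. For a given $\Gamma$, the step $\eta=1$ is safe for all identifiable $(U,V)$ if and only if $\Gamma$ is a multiple of the identity.

(b) For a given identifiable $(U,V)$, the step $\eta=1$ is safe for all $\Gamma$ if and only if $m\le2$.

**Corollary 1 (a data-driven step).** Let $\tilde U$ hold the $r$ left singular vectors of $\tilde C$, and let $\hat\kappa$ be the condition number of $\tilde U^{\mathrm T}\Gamma_n\tilde U$. Under conditions 1–3, the step $2/(1+\hat\kappa)$ gives the conclusions of theorem 1 for every identifiable model.

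**Corollary 2 (design-orthogonal layers).** Replace the constraint $U^{\mathrm T}U=I$ in model (1.1) by $U^{\mathrm T}\Gamma U=I$, as in Mishra *et al.* (2017). Take the starting values and weights from $\sqrt n$-consistent unit rank estimators of these layers. Under conditions 1–3 and identifiability, the conclusions of theorem 1 hold with $\eta=1$ for every $\Gamma$.

The proofs are in six steps.

**(a) The starting value.** Let $Z=(X^{\mathrm T}X)^{-1}X^{\mathrm T}Y$ and $E_n=Z-C^*$. Condition 1 implies that the largest squared row norm of $X$ is $o(n)$. The Lindeberg theorem therefore gives $\sqrt nE_n\to_{\mathrm d}G$. A subscript $n$ on a norm or inner product will mean that $\Gamma_n$ replaces $\Gamma$.

We use a standard consequence of the implicit function theorem; see Lewis and Malick (2008) for the case of a fixed metric. Let a smooth submanifold pass through $M_0$. For $(M,\Gamma')$ near $(M_0,\Gamma)$, its nearest point to $M$ in the $\Gamma'$-norm is unique and is smooth in $(M,\Gamma')$. At $(M_0,\Gamma)$, the derivative in $M$ is the orthogonal projection on the tangent space.

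Define $\bar T_k$ like $T_k$ but without support restrictions. Let $\bar P_k$ and $\bar P$ be the projections on $\bar T_k$ and $\sum_k\bar T_k$. The latter space is tangent at $C^*$ to the rank $r$ matrices, and $\tilde C$ is the nearest such matrix to $Z$ in $\|\cdot\|_n$. Its SVD layers are smooth functions of $\tilde C$, because the $d_k$ are distinct. Hence there are linear maps $\mathcal D_k$ with

$$\tilde C_k-C_k^*=\mathcal D_kE_n+o_p(n^{-1/2}),\qquad\sum_k\mathcal D_k=\bar P.\tag{5.1}$$

**(b) One sweep near the truth.** Choose deterministic $\delta_n$, bounded by a sufficiently small constant, such that

$$\sqrt n\,\delta_n\to\infty,\qquad\delta_n=o\big(\min_k\lambda_kn^{\gamma/2-1}\big).$$

Condition 3 allows a choice with $\delta_n\to0$. Condition 4 allows a constant choice.

The weights in $n^{-1}\mathrm{Pe}_k$ are $o_p(n^{-1/2})$ on $\mathcal A_k\times\mathcal B_k$. Elsewhere $\tilde c_{ijk}=O_p(n^{-1/2})$, so the weights divided by $\delta_n$ tend to infinity in probability.

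Let $\mathcal M_k$ be the manifold of unit rank matrices with the same signs and zeros as $C_k^*$. Its tangent space at $C_k^*$ is $T_k$. Keeping only the penalty terms on the support, with their true signs, gives a matrix $\Delta_k=o_p(n^{-1/2})$ such that

$$n^{-1}\mathrm{Pe}_k(C)\ge\langle\Delta_k,C\rangle_n\quad\text{for all }C,\quad\text{with equality on }\mathcal M_k.\tag{5.2}$$

The following argument holds with probability tending to 1, simultaneously for all current layers within $2\delta_n$ of the truth. Put $M_k=C_k+\eta(Z-\sum_lC_l)$. Problem (2.1) is to minimize

$$\tfrac12\|M_k-C\|_n^2+\eta n^{-1}\mathrm{Pe}_k(C).$$

Comparing a minimizer $C$ with $C_k^*$ and using (5.2), we find

$$\|M_k-\eta\Delta_k-C\|_n\le\|M_k-\eta\Delta_k-C_k^*\|_n.$$

Thus $\|C-C_k^*\|=O(\delta_n)$.

Now delete the entries of $C$ outside $\mathcal A_k\times\mathcal B_k$. The rank remains at most 1. The quadratic term changes by at most $O(\delta_n)$ times the $l_1$-norm of the deleted entries, whereas the penalty falls by a larger multiple of that norm. Those entries must therefore already be 0. As $\delta_n$ is small, $C\in\mathcal M_k$. By equality in (5.2), $C$ is the unique nearest point of $\mathcal M_k$ to $M_k-\eta\Delta_k$.

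Use $\theta_k=P_k(C_k-C_k^*)$ as a local co-ordinate on $\mathcal M_k$, so that $C_k-C_k^*=\theta_k+O(\|\theta_k\|^2)$. By the smoothness of nearest points, a sweep is a smooth map $\phi_n$ on the ball $\|\theta\|\le\delta_n$. It satisfies, uniformly on that ball,

$$\phi_n(0)=\eta\mathcal S^*E_n+o_p(n^{-1/2}),\qquad\|\mathrm D\phi_n(\theta)-J\|=O(\|\theta\|)+o_p(1).\tag{5.3}$$

The nearest point description also applies to the first sweep. By (5.1) and $P_k(I-\bar P)=0$, it gives $\theta_k^{(1)}=P_k\mathcal D_kE_n+o_p(n^{-1/2})$. Induction then shows that, for each fixed $t\ge1$,

$$\sqrt n\,\theta^{(t)}\to_{\mathrm d}\xi+J^{t-1}\zeta,\qquad\xi=\mathcal K^{-1}\mathcal S^*G,\qquad\zeta=(P_k\mathcal D_kG)_{k\le r}-\xi,\tag{5.4}$$

jointly with $\sqrt n\,\phi_n(0)\to_{\mathrm d}\eta\mathcal S^*G$.

**(c) Proof of theorem 1.** Identifiability and $\eta\Lambda<2$ give $\|J\|<1$. Take $\delta_n\to0$. With probability tending to 1, (5.3) shows that $\phi_n$ maps the ball into itself with Lipschitz constant at most $\varrho$, and the ball contains $\theta^{(1)}$.

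The iterates then converge to the fixed point $\hat\theta$, and $\|\hat\theta\|\le\|\phi_n(0)\|/(1-\varrho)=O_p(n^{-1/2})$. The fixed point equation gives $\mathcal K\hat\theta=\mathcal S^*E_n+o_p(n^{-1/2})$, which is the asserted limit law.

At the fixed point, $Z-\sum_l\hat C_l-\Delta_k$ is normal to $\mathcal M_k$ at $\hat C_k$ for every $k$. Hence it is a critical point of criterion (1.2) on $\prod_k\mathcal M_k$. The Hessian there is $n\{\mathcal K+o_p(1)\}$, so it is a local minimizer on that manifold. For any nearby unit rank layers, deleting entries outside the supports cannot increase the criterion, as in step (b). It is therefore a local minimizer without the support restriction.

Relations (5.3) are unchanged if $\eta$ is replaced by $\eta+o_p(1)$, which covers random steps. ∎

**(d) The starting value excites an unstable direction.** Assume the hypotheses of theorem 2. Call an eigenvector $z$ of $\sum_kP_k$ *unstable* if its eigenvalue $\mu$ exceeds $2/\eta$. We first show that

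$$\bar P_kz\ne P_kz\quad\text{for some unstable }z\text{ and some }k.\tag{5.5}$$

For this argument, multiply all matrices on the left by $\Gamma^{1/2}$, so that the inner product is Euclidean. Let $w_k$ be the unit vector along $\Gamma^{1/2}u_k$ and put $W=\sum_kw_kw_k^{\mathrm T}$. Then

$$\bar P_kz=zv_kv_k^{\mathrm T}+w_kw_k^{\mathrm T}z(I-v_kv_k^{\mathrm T}).$$

Suppose that (5.5) fails. Every unstable $z$ then satisfies $\sum_k\bar P_kz=\mu z$, which gives, for every $l$,

$$(W-w_lw_l^{\mathrm T})zv_l=(\mu-1)zv_l,\qquad Wz(I-VV^{\mathrm T})=\mu z(I-VV^{\mathrm T}).\tag{5.6}$$

We claim that $zV=0$.

Suppose first that every layer has a private predictor. Since $zv_l=(P_lz)v_l$, the vector $\Gamma^{-1/2}zv_l$ is supported in $\mathcal A_l$. By (5.6) it is also a combination of the $u_k$ with $k\ne l$. Their private predictors force it to vanish.

Suppose instead that $\Gamma$ is not exceptional. The non-zero eigenvalues of $W$ and $W-w_lw_l^{\mathrm T}$ are those of $\Psi$ and $\Psi_{-l}$. So (5.6) implies that $zV=0$ or $z=zVV^{\mathrm T}$. In the second case,

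$$\sum_k(P_kz-\mu zv_kv_k^{\mathrm T})=0.$$

The $k$th summand lies in $T_k$, because $zv_kv_k^{\mathrm T}=(P_kz)v_kv_k^{\mathrm T}$. It therefore vanishes by identifiability. Multiplying it by $v_k$ gives $(1-\mu)zv_k=0$, which proves the claim.

It follows that $P_kz=w_kw_k^{\mathrm T}z$, and that $z$ lies in the space

$$\mathcal W_\mu=\{z':\ Wz'=\mu z',\ \operatorname{supp}(z'^{\mathrm T}w_k)\subseteq\mathcal B_k\text{ for all }k\}.$$

Every $z'\in\mathcal W_\mu$ has $w_kw_k^{\mathrm T}z'\in T_k$, and hence

$$\sum_k\|P_kz'\|^2\ge\sum_k\|w_kw_k^{\mathrm T}z'\|^2=\mu\|z'\|^2.\tag{5.7}$$

Keep one non-zero column of $z$, say column $j$, and set the others to 0. The resulting matrix $z'$ is still in $\mathcal W_\mu$. That column is not orthogonal to every $w_k$, so $j\in\mathcal B_k$ for some $k$, and $z'V\ne0$.

Thus the elements of $\mathcal W_\mu$ that annihilate $V$ form a proper subspace. Choose a non-zero $z''\in\mathcal W_\mu$ orthogonal to it. Then $z''$ is orthogonal to every unstable eigenvector: those with eigenvalue $\mu$ lie in that subspace, and the others have their columns in different eigenspaces of $W$. Hence $\sum_k\|P_kz''\|^2\le(2/\eta)\|z''\|^2$. This contradicts (5.7) and proves (5.5).

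Return to the original co-ordinates and take $z$ as in (5.5). The vector $\mathcal S^*z$ is an eigenvector of $\mathcal K$ with eigenvalue $\mu$. Also $\langle\xi,\mathcal S^*z\rangle=\langle G,z\rangle=\sum_k\langle\mathcal D_kG,z\rangle$, so

$$\langle\zeta,\mathcal S^*z\rangle=-\sum_k\langle\mathcal D_kG,\ z-P_kz\rangle.\tag{5.8}$$

Evaluate this linear function of $G$ at $\Omega C^*+C^*\Omega'$, where $\Omega$ and $\Omega'$ are skew symmetric. Rotating a matrix on either side rotates its SVD layers in the same way. The value is therefore

$$-\sum_kd_k\langle\Omega u_kv_k^{\mathrm T}+u_kv_k^{\mathrm T}\Omega',\ z-P_kz\rangle.$$

The space $\bar T_k$ is spanned by the matrices $\Omega u_kv_k^{\mathrm T}+u_kv_k^{\mathrm T}\Omega'$ together with $u_kv_k^{\mathrm T}$, and the last is orthogonal to $z-P_kz$. By (5.5), some choice of $\Omega$ and $\Omega'$ makes the coefficient of some $d_k$ non-zero.

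For singular values outside one hyperplane, (5.8) is thus a non-zero linear function of $G$. Since $G$ has a density, (5.8) is non-zero almost surely.

**(e) Proof of theorem 2.** Write $\theta=\theta_{\mathrm u}+\theta_{\mathrm s}$, where $\theta_{\mathrm u}$ is the projection on the eigenspaces of $\mathcal K$ with eigenvalue above $2/\eta$. For some $\rho>1$,

$$\|J\theta_{\mathrm u}\|\ge\rho\|\theta_{\mathrm u}\|,\qquad\|J\theta_{\mathrm s}\|\le\|\theta_{\mathrm s}\|.$$

The quadratic form $\psi(\theta)=\langle\theta,\mathcal K\theta\rangle-\tfrac\eta2\|\mathcal K\theta\|^2$ is negative definite on those eigenspaces. We can thus choose $\beta\in(0,1)$ and $c_1>0$ such that

$$\psi(\theta)\le-c_1\|\theta\|^2\quad\text{on the cone}\quad\mathcal C=\{\|\theta_{\mathrm s}\|\le\beta\|\theta_{\mathrm u}\|\}.$$

Take $\varepsilon>0$ so small that $\beta+3\varepsilon\le\beta(\rho-3\varepsilon)$. Then choose a constant $\delta_n=\delta\le\varepsilon$ such that $\|\mathrm D\phi_n-J\|\le\varepsilon$ on the ball of radius $\delta$, with probability tending to 1.

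Suppose that

$$\theta\in\mathcal C,\qquad\|\theta\|\le\delta,\qquad\|\theta_{\mathrm u}\|\ge\max\{n^{-1/2},\|\phi_n(0)\|/\varepsilon\}.\tag{5.9}$$

Then $\|\phi_n(\theta)-J\theta\|\le3\varepsilon\|\theta_{\mathrm u}\|$. The next iterate is therefore in $\mathcal C$, and its unstable part is longer by a factor of at least $\rho-3\varepsilon>1$. Properties (5.9) persist until the iterates leave the ball, which takes $O(\log n)$ sweeps.

By step (d), $\zeta_{\mathrm u}\ne0$ almost surely. As $t\to\infty$, the unstable part of the limit in (5.4) grows without bound, while its other part stays bounded. Given $\alpha>0$, we can hence fix $t_0$ such that $\theta^{(t_0)}$ satisfies (5.9) with probability at least $1-\alpha$ for all large $n$.

On this event, let $T+1$ be the first exit time from the ball. Then $T\le K\log n$ for large $n$, where $K$ does not depend on $\alpha$. Put $\theta=\theta^{(T)}$. We have

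$$\theta\in\mathcal C,\qquad\|\theta^{(T+1)}-J\theta\|\le3\varepsilon\|\theta\|,\qquad\frac{\delta}{\|J\|+3\varepsilon}\le\|\theta\|\le\delta.$$

Both iterates lie in a bounded part of $\prod_k\mathcal M_k$, so their penalties are $o_p(n)$. Using $\hat Y=XZ$ and $E_n=o_p(1)$, we obtain

$$\frac{H_T}{n}=\langle\mathcal S\theta,\mathcal SJ\theta\rangle+\frac{\|\theta-J\theta\|^2}{2\eta}+O(\varepsilon)\|\theta\|^2+o_p(1)=\psi(\theta)+O(\varepsilon)\|\theta\|^2+o_p(1).$$

The constant in $O(\varepsilon)$ depends only on the model and on $\eta$. If $\varepsilon$ was chosen small enough, then $H_T\le-c_2n$ with probability at least $1-\alpha-o(1)$, where $c_2>0$ does not depend on $n$ or $\alpha$.

Lemma 1 now gives $\|C^{(t+1)}-C^{(t)}\|_n^2\ge4c_2$ for all $t\ge T$, wherever the later iterates go. Since $\Gamma_n\to\Gamma$ and $\alpha$ is arbitrary, the theorem follows. ∎

**(f) Proofs of the remaining results.** The sufficiency statements in theorems 3 and 4 follow from lemma 2, the monotonicity of $\Lambda^*$ and theorem 1. The strict inequality in lemma 2 covers the end point $\eta=2/\Lambda^*$.

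Necessity in theorem 3 follows from lemma 3(b) and theorem 2. Necessity in theorem 4(a) follows from lemma 3(c) and theorem 2. Both constructions have private predictors.

For necessity in theorem 4(b), let $\mathcal I$ consist of three layers that share a response, and put $y=\sum_{k\in\mathcal I}u_k$. At $\Gamma=I+2yy^{\mathrm T}$, the right-hand side of inequality (3.4) is $7/3$. It exceeds 2 in a neighbourhood of this matrix, and that neighbourhood contains a non-exceptional design. Theorem 2 applies to it.

For corollary 1, $\hat\kappa\to\kappa$ in probability, and $\Lambda<1+\kappa$ by lemma 2.

For corollary 2, lemma 2 applies with $\kappa=1$. The derivation of (5.3) and step (c) use the starting layers only through their $\sqrt n$-consistency, and they do not use $U^{\mathrm T}U=I$. ∎

## 6. Discussion

Orthogonality does protect a parallel sweep, but what matters is the orthogonality of the latent predictors $Xu_k$. Under the ordinary SVD these may be correlated, and an arbitrarily weak correlation can be enough for failure once three layers share a response. A few sweeps need not reveal the problem. By (5.4), each fixed iterate remains $\sqrt n$-consistent, although under the hypotheses of theorem 2 its asymptotic variance eventually grows geometrically with $t$. Corollary 1 removes the problem at the cost of one $r\times r$ eigenvalue calculation.

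Several cases remain open. We have not treated the boundary $\eta\Lambda=2$, the null sets excluded in theorem 2, or layers that are not identifiable. Chen *et al.* (2012) also reselect the $\lambda_k$ within each sweep. Our theorems do not cover that variant, or one that updates the weights, and lemma 1 relies on a fixed penalty and exact unit rank solutions. Finally, formula (1.3) does not involve $p$, $q$ or $r$, but our probabilistic results keep them fixed. Extending those results to growing dimensions would require a version of step (b) with explicit constants.
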